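# THE CRITICAL BUFFER SIZE FOR BAYES ESTIMATES OF OVERFLOW PROBABILITIES IN Geo/*G*/1 QUEUES

Claude

*Autonomous unpublished manuscript*

The Bayes estimate of the probability that a Geo/$G$/1 buffer of size $K$ overflows is compared with its plug-in approximation, as $K$ grows with the sample size $n$. The true queue is stable, its waiting time tail decays like $z_0^{-K}$, and its service time generating function is finite beyond $z_0^2$. The plug-in estimate is then accurate in relative terms for all $K=o(\sqrt n)$. It is shown that the Bayes estimate can fail much earlier. Under a Dirichlet prior with Poisson base measure, the ratio of the two estimates passes from 1 to infinity at $K=4\log n\log\log n/(\log z_0)^2$. Among fully supported base measures $\beta$ with generating function finite beyond $z_0$, the ratio tends to 1 for all $K=o(\sqrt n)$ if and only if $\beta$ has tails of order at most $\exp(-cz_0^k/k)$ for some $c>0$. Finally, a lower bound is proved for arbitrary priors on the service time distribution, in terms of their cumulative prediction risk.

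*Key words and phrases.* Queues, Dirichlet process, overflow probability, predictive distribution, large deviations, redundancy.

**1. Introduction and preliminaries.** Consider a link that transmits one cell per time slot. In each slot, independently, a batch arrives with probability $\lambda\in(0,1)$, and it contains $k\ge1$ cells with probability $b(k)$. Write $B(z)=\sum b(k)z^k$ and $\rho=\lambda\sum kb(k)$. If $A_i$ cells arrive in slot $i$, the equilibrium overflow probability for a buffer of size $K$ is

$$G(K)=P\Big(\sup_{t\ge0}X_t>K\Big),\qquad X_t=\sum_{i=1}^t(A_i-1).$$

In particular $G(K)=1$ if $\rho\ge1$. The data are $n$ interarrival times $T_i$ and $n$ batch sizes (service times) $S_i$.

Conti (1999) gave $\lambda$ a beta prior and $b$ a Dirichlet process prior, and proved a Bernstein–von Mises theorem for the waiting time generating function. Let $\Pi_n$ and $E_n$ denote posterior probability and expectation. The Bayes estimate $E_nG(K)$, which is also the predictive probability of overflow, is hard to compute. Conti replaced it by the value $\overline G_n(K)$ of $G(K)$ at the posterior means of $\lambda$ and $b$. For fixed $K$, his Theorem 4 and Section 6 give $E_nG(K)-\overline G_n(K)=o(n^{-1/2})$. The buffers he had in view hold hundreds of cells, where $G(K)$ is far below $n^{-1/2}$. One therefore wants to know for which $K$ the ratio

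$$Q_n(K)=E_nG(K)/\overline G_n(K)$$

is close to 1.

Under the light-tail assumptions of Section 2, this paper answers the question as follows.

1. There is an explicit critical buffer size, sharp for every base measure with lighter than exponential tails (Theorem 1). For the Poisson base measure used by Conti it is of order $\log n\log\log n$. For geometric base measures the threshold is of order $\log n$, with a constant given by an integer minimization (Theorem 3).
2. The full range $K=o(\sqrt n)$ is reached exactly when the base measure satisfies a doubly exponential tail condition (Theorem 2).
3. For base measures such as the Poisson and geometric ones, the exponent of $E_nG(K)$ is found for all $K\gg\log n$ (Theorem 4).
4. The obstruction is not special to Dirichlet priors. Any prior on $b$ with cumulative prediction risk $O(\log^2n)$ over a suitable exponential moment class overestimates $G(K)$ exponentially for $\log^2n\ll K\le\sqrt n$ (Theorem 5).

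The mechanism is reinforcement. A batch size $L$ that has never been observed has a tiny predictive probability, but this price is paid only once. Each repetition then costs a factor of about $1/n$, and $K/L$ repetitions fill the buffer.

Predictive and plug-in tails are known to differ in other regimes. Armero and Bayarri (1994) found predictive distributions without moments in the $M/M/1$ queue. Ganesh, Green, O'Connell and Pitts (1998) and Ganesh and O'Connell (2000) obtained logarithmic asymptotics for predictive ruin probabilities at levels proportional to $n$. The latter paper treats Dirichlet priors on compact spaces, which exclude the mechanism above; see Macci (2004) for parametric models. Wichelhaus and von Rohrscheidt (2017) carried Conti's analysis to continuous time, using plug-in estimates.

The closest positive result is that of Ray and van der Vaart (2021). They prove convergence of posterior Laplace transforms of linear functionals that are sub-Gaussian under the base measure. Applied to the linearization of our problem, their condition requires tails $\exp(-cz_0^{2k})$. The exact condition for the nonlinear problem turns out to be $\exp(-cz_0^k/k)$. To our knowledge, the thresholds below are new. All proofs are in the Appendix.

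**2. Prior assignments and assumptions.** For $x\ge0$ define

$$\phi_x(k)=\sum_{j=0}^{k-1}e^{jx},\qquad D(x)=\frac1\lambda-\sum_kb(k)\phi_x(k),\qquad \Theta=\inf\{x\ge0:D(x)\le0\}.$$

The function $D$ is concave and nonincreasing, $D(0)=(1-\rho)/\lambda$, and

$$Ee^{xA_1}=e^x-\lambda(e^x-1)D(x).\tag{2.1}$$

If $\rho<1$, the waiting time generating function satisfies $W(e^x)=D(0)/D(x)$. The subscript 0 marks true values. We assume:

**(A1)** $\rho_0<1$, and $D_0(\theta)=0$ for some $\theta>0$. With $z_0=e^\theta$, $B_0(z)<\infty$ for some $z>z_0^2$.

Throughout, $\lambda$ has a beta prior, independent of $b$. Except in Section 6, we also assume:

**(A2)** The prior of $b$ is a Dirichlet process with base measure $\beta$, where $\beta(k)>0$ for all $k\ge1$ and $\sum\beta(k)z^k<\infty$ for some $z>z_0$.

Put $|\beta|=\sum\beta(k)$ and

$$H(L)=-\log\Big(|\beta|^{-1}\sum_{k\ge L}\beta(k)\Big).$$

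The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n,K,L,x$. By concavity and (A2),

$$c(\theta-x)\le D_0(x)\le C(\theta-x)\quad(0\le x\le\theta),\qquad H(L)\ge c(L-1).\tag{2.2}$$

Fix $\theta'>\theta$ such that $\sum\beta(k)e^{\theta'k}<\infty$ and $B_0$ is finite beyond $e^{2\theta'}$. Let

$$d(\lambda,b)=|\lambda-\lambda_0|+\sum_k|b(k)-b_0(k)|e^{\theta'k}.$$

Let $\hat\lambda=n/\sum T_i$, and let $\hat b$ be the empirical distribution of the $S_i$. Call a sample *regular* if

$$d(\hat\lambda,\hat b)\le C_0n^{-1/2},\qquad\sum_k\hat b(k)e^{2\theta'k}\le C_0.\tag{2.3}$$

Since $\sum b_0(k)^{1/2}e^{\theta'k}<\infty$, Markov's inequality shows that (2.3) has probability arbitrarily close to 1, uniformly in $n$, when $C_0$ is large. For regular samples, $M_n=\max S_i$ satisfies $e^{2\theta'M_n}\le C_0n$. Hence, for some $\delta>0$,

$$M_n\le C\log n,\qquad\phi_\theta(M_n)\le Cn^{1/2-\delta}.\tag{2.4}$$

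In the theorems, $K_n$ is a deterministic sequence of nonnegative integers, and limits are in probability under the true law. Under (A2) we prove them along every sequence of regular samples, which suffices. Lemmas 2–4 are stated along such sequences. All statements also hold along subsequences.

**3. The posterior distribution of the decay rate.** The first lemma contains Lundberg's bounds and a locally uniform form of the dominant pole approximation [see Asmussen (2003) and Bruneel and Kim (1993)]. The second is a routine delta-method result.

LEMMA 1. *Suppose that $b(1)<1$.*

(i) $G(K)\le e^{-K\Theta}$.

(ii) *If $\lambda^{-1}\le\sum b(k)\phi_x(k\wedge L)$, then $G(K)\ge e^{-x(K+L)}$.*

(iii) *Under* (A1), $c\le G_0(K)e^{K\theta}\le1$. *As $d(\lambda,b)\to0$, we have $\Theta\to\theta$ and*

$$\sup_K\left|\frac{G(K)e^{K\Theta}}{G_0(K)e^{K\theta}}-1\right|\to0.$$

Let $\bar\lambda,\bar b$ be the posterior means, and let $\overline D_n,\bar\theta_n$ be the corresponding values of $D,\Theta$.

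LEMMA 2. *Under* (A1) *and* (A2), *both $d(\bar\lambda,\bar b)$ and $\bar\theta_n-\theta$ are $O(n^{-1/2})$. Under $\Pi_n$, $d(\lambda,b)\to0$ in probability, and $\sqrt n(\Theta-\bar\theta_n)$ is asymptotically normal with mean zero and variance*

$$\sigma^2=\frac{(1-\lambda_0)\lambda_0^{-2}+\operatorname{Var}_0\phi_\theta(S_1)}{D_0'(\theta)^2}.$$

REMARK 1. If $K_n=o(\sqrt n)$, these lemmas give $\overline G_n(K_n)/G_0(K_n)\to1$, and the posterior law of $G(K_n)/G_0(K_n)$ concentrates at 1. In this range, any failure of $Q_n\to1$ is a failure of the posterior mean alone.

The posterior mean depends on the lower tail of $\Theta$. For $0\le x<\theta$ define

$$J_n(x)=\min_{L\ge1}\Big\{H(L)+\frac{nD_0(x)}{\phi_x(L)}\Big\},\qquad\Delta_n(x)=n\min\Big\{(\theta-x)^2,\frac{\theta-x}{\phi_x(M_n)}\Big\}.$$

The first quantity measures the cost of lowering the decay rate to $x$ by using new batch sizes. The second accounts for reweighting the observations.

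LEMMA 3. *Assume* (A1) *and* (A2), *and let $0<\varepsilon<1$. There are $c,C$ such that, for all large $n$ and all $0\le x<\theta$,*

$$\Pi_n(\Theta\le x)\le Ce^{-(1-\varepsilon)J_n(x)}+Ce^{-c\Delta_n(x)}.$$

LEMMA 4. *Assume* (A1) *and* (A2). *Let $L=L_n\to\infty$ and $x=x_n\in[0,\theta)$, with $\sqrt n(\theta-x)\to\infty$. Suppose either that $L\ge M_n$ or that $\theta-x$ is bounded away from zero. Then, for each $\varepsilon>0$ and all large $n$, with posterior probability at least*

$$c\exp\{-H(L)-(1+\varepsilon)nD_0(x)/\phi_x(L)\}$$

*we have $\Theta\le x$ and $G(K)\ge e^{-x(K+L)}$ for every $K$.*

We shall also use an elementary bound. If $r(L-1)>K$, then batches of size at least $L$ in the first $r$ slots cause an overflow, so

$$G(K)\ge\Big(\lambda\sum_{k\ge L}b(k)\Big)^r.\tag{3.1}$$

For a Dirichlet prior, Jensen's inequality and the moments of the beta distribution give

$$E_nG(K)\ge\frac{\bar\lambda^r(r-1)!}{(n+|\beta|+r)^r}\sum_{k\ge L}\beta(k).\tag{3.2}$$

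REMARK 2. Conti sets $W=0$ when $\rho\ge1$. Setting $G=0$ there changes $E_nG(K)$ by $\Pi_n(\rho\ge1)$. This is $O(e^{-c\sqrt n})$, by Lemma 3 at $x=0$ and (2.2). Under (A1) and (A2), the convention is therefore immaterial for $K=o(\sqrt n)$.

**4. The critical buffer size.** Define the deterministic number

$$K_n^*=\inf_{0<x<\theta}\frac{J_n(x)}{\theta-x}=\inf_{0<x<\theta,\ L\ge1}\frac{H(L)+nD_0(x)/\phi_x(L)}{\theta-x}.\tag{4.1}$$

The main result requires no regularity of $H$.

THEOREM 1. *Assume* (A1) *and* (A2), *and let $0<\varepsilon<1$.*

(i) *If $K_n\le(1-\varepsilon)K_n^*$ and $K_n=O(\sqrt n)$, then $Q_n(K_n)\exp\{-\sigma^2K_n^2/(2n)\}\to1$.*

(ii) *If $K_n/\sqrt n\to\infty$, then $Q_n(K_n)\to\infty$.*

(iii) *If $H(L)/L\to\infty$ and $K_n\ge(1+\varepsilon)K_n^*$, then $Q_n(K_n)\to\infty$.*

COROLLARY 1. *Assume* (A1) *and* (A2). *If $H(L)\sim h(L)$, with $h$ regularly varying of index $\gamma\ge1$, then*

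$$K_n^*\sim\frac{(\gamma+1)^{\gamma+1}}{\gamma^\gamma\theta^{\gamma+1}}\,h(\log n).$$

*In particular, let $\beta$ be proportional to a Poisson distribution on $k\ge1$, and let $K_n\sim t\log n\log\log n$. Then $Q_n(K_n)\to1$ if $t<4/\theta^2$, and $Q_n(K_n)\to\infty$ if $t>4/\theta^2$.*

The next result identifies the base measures for which the Bayes estimate is accurate over the whole range of Remark 1.

THEOREM 2. *Assume* (A1) *and* (A2). *Then $Q_n(K_n)\to1$ for every sequence $K_n=o(\sqrt n)$ if and only if*

$$\liminf_{L\to\infty}Lz_0^{-L}H(L)>0.\tag{4.2}$$

REMARK 3. Condition (4.2) does not ask the base measure to resemble $b_0$. If $b_0$ is geometric, the correct prior guess $\beta\propto b_0$ violates it. On the other hand, $\beta(k)=e^{-k!}$ satisfies it for every queue obeying (A1).

For exponential tails, the overflow is caused by a bounded number of large batches, and the fact that this number is an integer affects the constant.

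THEOREM 3. *Assume* (A1), (A2) *and $H(L)/L\to a\in(\theta,\infty)$. Put*

$$c^*=\min\Big\{\frac{r^2}{r\theta-a}:\ r\text{ an integer},\ r>a/\theta\Big\}.$$

*For each $\varepsilon>0$, $Q_n(K_n)\to1$ if $K_n\le(c^*-\varepsilon)\log n$, and $Q_n(K_n)\to\infty$ if $K_n\ge(c^*+\varepsilon)\log n$.*

Here $K_n^*\sim4a\theta^{-2}\log n$, and $c^*>4a\theta^{-2}$ unless $2a/\theta$ is an integer. So the hypothesis on $H$ in Theorem 1(iii) cannot be dropped.

COROLLARY 2. *Under* (A1) *and* (A2) *alone, $Q_n(K_n)\to1$ whenever $G_0(K_n)\ge n^{-4}$. For every queue satisfying* (A1), *this fails for some base measure satisfying* (A2) *if 4 is replaced by any larger number.*

**5. The Bayes estimate beyond the critical size.** Let $m_n=n(1-\rho_0)/\lambda_0$, which is to first order the number of idle slots during the observation period. Put $\psi(y)=y/(e^y-1)$, with $\psi(0)=1$, and

$$\Phi_n(K)=\min_{y\ge0}\{Ky+m_n\psi(y)\},\qquad H^\dagger(u)=\min_{L\ge1}\{H(L)+u/L\}.$$

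The function $H^\dagger$ is increasing, and $H^\dagger(u)=o(u)$ as $u\to\infty$.

THEOREM 4. *Assume* (A1), (A2) *and $\log H(L)=o(L)$. If $K_n/\log n\to\infty$, then*

$$-\log E_nG(K_n)\sim\min\{\theta K_n,\ H^\dagger(\Phi_n(K_n))\}.$$

*Moreover, $-\log\Pi_n(\rho\ge1)\sim H^\dagger(m_n)$.*

REMARK 4. For a Poisson base measure, $H^\dagger(u)\sim(2u\log u)^{1/2}$. Also $\Phi_n(K)\sim K\log(n/K)$ for $K=o(n)$. Hence, if $K_n\sim n^\kappa$ with $0<\kappa<1$,

$$-\log E_nG(K_n)\sim\sqrt{2\kappa(1-\kappa)K_n}\,\log n.$$

This exponent does not depend on the true queue at all. Since $\psi$ is convex with $\psi'(0)=-1/2$, the function $\Phi_n$ is constant from $K=m_n/2$ on.

REMARK 5. The proof of Theorem 3 in Conti (1999) states that $\Pi_n(\rho\ge1)$ decays exponentially. For a Poisson base measure, its exponent is in fact asymptotic to $(2m_n\log n)^{1/2}$. This is still more than that proof needs.

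**6. A lower bound for arbitrary priors.** The base measures of Theorem 2 predict new batch sizes very poorly. We show that such a price is unavoidable. Let $b$ have any prior, and let $p_n$ be the prior predictive law of $(S_1,\dots,S_n)$. Fix $1<\zeta<z_0$ and define

$$\mathcal R_n=\sup\{\mathrm{KL}(b^{\otimes n}\,\|\,p_n):B(\zeta)\le B_0(\zeta)+1\}.$$

This is the redundancy of the prior: its maximal cumulative Kullback–Leibler risk in predicting $n$ successive batch sizes.

THEOREM 5. *Assume* (A1). *For any prior on $b$, if $K_n\le\sqrt n$ and $K_n/(\mathcal R_{2n}+\log n)\to\infty$, then*

$$\frac{E_nG(K_n)}{G_0(K_n)}\ge\Big(\frac{z_0}{\zeta}\Big)^{(1-o_P(1))K_n}.$$

*Consequently, if $E_nG(K_n)/G_0(K_n)\to1$ for every $K_n=o(\sqrt n)$, then $\liminf\mathcal R_n/\sqrt n>0$.*

REMARK 6. The order $\mathcal R_n=O(\log^2n)$ is attainable. For a Dirichlet prior, the Pólya urn formula bounds $b^{\otimes n}/p_n$ by $Cn^{|\beta|}\prod\{n/\beta(k)\}$, where the product is over the distinct observed values. The value $k$ is observed with probability at most $\min(1,Cn\zeta^{-k})$. For geometric $\beta$, this gives $\mathcal R_n=O(\log^2n)$. That is the minimax order for exponential envelope classes [Boucheron, Garivier and Gassiat (2009)].

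**7. Application to the ATM teletraffic data.** Section 7 of Conti (1999) has $n=34071$, $\beta(k)=7^k/k!$ and $\bar\lambda\approx0.4029$. The ratios of successive values of $\overline G_n^*$ in its Table 2 give $e^{\bar\theta_n}\approx1.1839$. Lemma 1(i), and (3.2) with $r=28$ and $L=109$, yield

$$\overline G_n(3000)<10^{-219},\qquad E_nG(3000)>10^{-195}.$$

These crude bounds do not locate the threshold at this sample size, and both numbers are far below any engineering target. They do show, without asymptotics, that the repetition of unobserved batch sizes alone can outweigh the plug-in value by many orders of magnitude.

## APPENDIX

PROOF OF LEMMA 1. By (2.1), $e^{xX_t}$ is a supermartingale for $0\le x<\Theta$. This gives (i).

For (ii), truncate the batches at $L$, which can only decrease $G$. If the truncated queue has load at least 1, then $G=1$. Otherwise its function $D$ has a zero $x'\in(0,x]$. Stop the martingale $e^{x'X_t}$ when $X_t$ first exceeds $K$. The stopped martingale is bounded by $e^{x'(K+L)}$, and it tends to zero if there is no overflow. Hence $1\le e^{x'(K+L)}G(K)$.

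For (iii), write $W=(1-\rho)/(1-F)$, where $F(z)=\lambda\sum_{j\ge0}z^j\sum_{k>j}b(k)$. As $d\to0$, $F\to F_0$ uniformly on $|z|\le e^{\theta'}$. By (A1), $b_0(1)<1$, so $F_0$ has nonnegative coefficients and a positive linear coefficient. Therefore $z_0$ is a simple zero of $1-F_0$, and it is the only zero in some disc $|z|\le z_1$ with $z_0<z_1<e^{\theta'}$. For small $d$, Rouché's theorem shows that $1-F$ has exactly one zero in this disc, namely $e^\Theta$, and $\Theta\to\theta$.

The residue theorem, applied to $\sum G(K)z^K=(1-W(z))/(1-z)$, gives

$$G(K)=\frac{(1-\rho)e^{-(K+1)\Theta}}{(e^\Theta-1)F'(e^\Theta)}+O(z_1^{-K}),$$

uniformly for small $d$. The coefficient of $e^{-K\Theta}$ converges to its positive true value. Also $G(K)\to G_0(K)>0$ for each fixed $K$. Together these facts prove (iii). $\square$

The next proofs use the gamma representation of the posterior [Ferguson (1973)]. Let $\xi_1,\dots,\xi_n$ be standard exponential variables, and let $\Gamma_k$ be gamma with shape $\beta(k)$ and scale 1. Take them independent of each other and of $\lambda$. With $\Gamma=\sum\Gamma_k$ and $Z=\Gamma+\sum\xi_i$, we may write $Zb(k)=\Gamma_k+\sum_{i:S_i=k}\xi_i$. Then

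$$ZD(x)=N(x)+\Gamma/\lambda-U(x),\tag{A.1}$$

where

$$N(x)=\sum_i\xi_i\{\lambda^{-1}-\phi_x(S_i)\},\qquad U(x)=\sum_k\Gamma_k\phi_x(k).$$

By (A2), $U(\theta')$ is a.s. finite. Hence $\{\Theta\le x\}=\{D(x)\le0\}$ a.s. for $x\le\theta$.

PROOF OF LEMMA 2. We have $\bar b=(\beta+n\hat b)/(|\beta|+n)$ and $\bar\lambda=\hat\lambda+O(1/n)$. So $d(\bar\lambda,\bar b)=O(n^{-1/2})$. Since $E_n|b(k)-\bar b(k)|\le\min\{n^{-1/2},2\bar b(k)\}$ and the posterior variance of $\lambda$ is $O(1/n)$, it follows that $E_nd(\lambda,b)\to0$.

Let $\hat\phi$ be the sample mean of the $\phi_\theta(S_i)$. The representation gives

$$D(\theta)-\overline D_n(\theta)=\lambda^{-1}-\bar\lambda^{-1}-Z^{-1}\sum_i(\xi_i-1)\{\phi_\theta(S_i)-\hat\phi\}+O_{\Pi_n}(1/n).$$

By (2.3), the sample variance of the $\phi_\theta(S_i)$ converges to the true variance. By (2.4), Lindeberg's condition holds. The independent term $\sqrt n(\lambda-\bar\lambda)$ is asymptotically normal with variance $\lambda_0^2(1-\lambda_0)$. Thus $\sqrt n\{D(\theta)-\overline D_n(\theta)\}$ is asymptotically centered normal with variance $\sigma^2D_0'(\theta)^2$.

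Finally, $\overline D_n(\theta)=O(n^{-1/2})$, and $D'\to D_0'$ uniformly near $\theta$ as $d\to0$. The mean value theorem gives $\Theta-\theta=D(\theta)/\{|D_0'(\theta)|+o_{\Pi_n}(1)\}$, and likewise for $\bar\theta_n$. Subtracting completes the proof. $\square$

PROOF OF LEMMA 3. The observations and the prior are treated separately.

*Step* 1 (The observations). We claim that, for each $\varepsilon>0$,

$$\Pi_n\{|N(x)-nD_0(x)|>\varepsilon nD_0(x)\}\le Ce^{-c\Delta_n(x)}.\tag{A.2}$$

By enlarging $C$, we may assume that $\sqrt n(\theta-x)$ exceeds a large constant. The difference $N(x)-nD_0(x)$ equals

$$\sum_i(\xi_i-1)\{\lambda_0^{-1}-\phi_x(S_i)\}+(\lambda^{-1}-\lambda_0^{-1})\sum_i\xi_i+n\sum_k\{b_0(k)-\hat b(k)\}\phi_x(k).$$

In view of (2.2), it suffices to bound each term by a small multiple of $n(\theta-x)$. The last term is $O(\sqrt n)$. In the first, the coefficients have sum of squares at most $Cn$ and modulus at most $C\phi_x(M_n)$, so Bernstein's inequality applies. For the second, use $\Pi_n(\sum\xi_i>2n)\le e^{-cn}$, $\bar\lambda-\lambda_0=O(n^{-1/2})$ and $\Pi_n(|\lambda-\bar\lambda|>t)\le2e^{-2nt^2}$. The last bound holds because a $Be(u,v)$ variable is sub-Gaussian with variance proxy $1/\{4(u+v+1)\}$ [Marchal and Arbel (2017)]. This proves (A.2).

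*Step* 2 (The prior). Define

$$\Lambda=\min\Big\{L\ge1:\sum_{k>L}\Gamma_k\phi_\theta(k)\le1\Big\},\qquad Y=1+\Gamma+H(\Lambda).$$

The law of $Y$ does not depend on $n$. We claim that

$$Ee^{(1-\varepsilon)Y}<\infty\qquad(0<\varepsilon<1).\tag{A.3}$$

Let $V_L=\sum_{k\ge L}\Gamma_k\phi_\theta(k)$. Tilting by $e^{(1-\varepsilon)\Gamma}$ replaces each $\Gamma_k$ by $\Gamma_k/\varepsilon$. Hence, for $L\ge2$,

$$\begin{aligned}E[e^{(1-\varepsilon)\Gamma};\Lambda\ge L]&=\varepsilon^{-|\beta|}P(V_L>\varepsilon)\le C(1-Ee^{-V_L})\\&\le C\sum_{k\ge L}\beta(k)\log\{1+\phi_\theta(k)\}\le C\sum_{k\ge L}k\beta(k).\end{aligned}$$

(The logarithm reflects the thin tails of a Dirichlet process; see Doss and Sellke (1982).) Multiply by $e^{(1-\varepsilon)H(L)}$ and sum over $L$. As $H$ is nondecreasing and $\beta(k)\le|\beta|e^{-H(k)}$, the sum is at most $C\sum k^2e^{-\varepsilon H(k)}$. This is finite by (2.2), which proves (A.3).

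*Step* 3 (Conclusion). For $x\le\theta$ we have $U(x)\le(1+\Gamma)\phi_x(\Lambda)$. Suppose that $\Theta\le x$ and $N(x)\ge(1-\varepsilon)nD_0(x)$. Then (A.1) gives

$$1+\Gamma\ge(1-\varepsilon)nD_0(x)/\phi_x(\Lambda),$$

so that $Y\ge(1-\varepsilon)J_n(x)$. By (A.3), this has probability at most $Ce^{-(1-\varepsilon)^2J_n(x)}$. Add (A.2) and rename $\varepsilon$. $\square$

PROOF OF LEMMA 4. Put $V=\sum_{k\ge L}\Gamma_k$. The quantity $Z\{\lambda^{-1}-\sum b(k)\phi_x(k\wedge L)\}$ is at most

$$N(x)+\sum_{i:S_i>L}\xi_i\phi_\theta(S_i)+\frac{\Gamma-V}{\lambda}-V\{\phi_x(L)-\lambda^{-1}\}.\tag{A.4}$$

The second term vanishes if $L\ge M_n$, and it has mean $o(n)$ in any case. The third is bounded in probability. Moreover $nD_0(x)$, $\Delta_n(x)$ and $\phi_x(L)$ all tend to infinity.

Fix $\eta\in(0,1)$. By (A.2), with probability tending to 1, the first three terms sum to at most $(1+\eta)nD_0(x)$ and $\lambda^{-1}\le\eta\phi_x(L)$. This event is independent of $V$. On it, (A.4) is nonpositive as soon as

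$$V\ge s:=\frac{1+\eta}{1-\eta}\,\frac{nD_0(x)}{\phi_x(L)}.$$

The variable $V$ is gamma with shape $\alpha=|\beta|e^{-H(L)}$, and $\alpha\le1$ for large $n$. Its density at $v\ge1$ is then at least $\alpha v^{-1}e^{-v}$. Integrating over $[s+1,s+2]$ gives

$$P(V\ge s)\ge\alpha e^{-s-2}/(s+2)\ge c\alpha e^{-(1+\eta)s}.$$

Take $\eta$ small. When (A.4) is nonpositive, $D(x)\le0$ and Lemma 1(ii) applies. $\square$

From now on we write $K=K_n$.

PROOF OF THEOREM 1. (i) We may assume that $K/\sqrt n\to t$. By Lemmas 1 and 2, $G(K)/\overline G_n(K)$ converges in law to the exponential of a centered normal variable with variance $t^2\sigma^2$. It is also bounded by $Ce^{K(\theta-\Theta)}$. For uniform integrability, it suffices to bound

$$E_ne^{K'(\theta-\Theta)}\le1+\int_0^\theta K'e^{K'y}\,\Pi_n(\Theta\le\theta-y)\,dy,$$

where $K'=(1+\varepsilon)K\le(1-\varepsilon^2)K_n^*$. Apply Lemma 3 with $\varepsilon^2/2$ in place of $\varepsilon$. Since $J_n(\theta-y)\ge K_n^*y$, its first term contributes at most $CK'/(\varepsilon^2K_n^*)=O(1)$. By (2.4) and the substitution $y=u/\sqrt n$, its second term contributes at most

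$$C\int_0^\infty\exp\{Cu-c\min(u^2,n^\delta u)\}\,du=O(1).$$

(ii) By Lemma 2, $\Pi_n(\Theta\le\bar\theta_n-n^{-1/2})$ has a positive limit. Lemma 1(iii) therefore gives, for all $K$ and large $n$,

$$Q_n(K)\ge ce^{K/\sqrt n}.\tag{A.5}$$

(iii) By (ii) and a subsequence argument, we may assume that $K=O(\sqrt n)$. Then $\overline G_n(K)\le Ce^{-\theta K}$. So, whenever Lemma 4 applies, for each $\eta>0$,

$$\log Q_n(K)\ge K(\theta-x)-\theta L-H(L)-(1+\eta)\frac{nD_0(x)}{\phi_x(L)}-C.\tag{A.6}$$

By (4.1), we can choose $x$ and $L$ with

$$K(\theta-x)\ge(1+\varepsilon/2)\{H(L)+nD_0(x)/\phi_x(L)\}.$$

Then $\phi_x(L)\ge cn/K\ge c\sqrt n$ by (2.2). Hence $L\to\infty$, and $L>M_n$ by (2.4). Also $K(\theta-x)\ge H(L)\to\infty$, so $\sqrt n(\theta-x)\to\infty$. Thus Lemma 4 applies. With $\eta=\varepsilon/2$, (A.6) gives $\log Q_n(K)\ge\varepsilon H(L)/2-\theta L-C\to\infty$. $\square$

PROOF OF COROLLARY 1. For fixed $x\in(0,\theta)$, take $L=\lceil x^{-1}\log n\rceil+1$, so that $\phi_x(L)\ge n$. This gives

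$$K_n^*\le(1+o(1))\,h(\log n)/\{x^\gamma(\theta-x)\}.$$

Conversely, let $(x,L)$ attain (4.1) within a factor $1+1/n$. Then $H(L)=O(h(\log n))$, so $L=O(\log n)$. Moreover $Le^{xL}\ge\phi_x(L)\ge cn/K_n^*$, so $xL\ge(1-o(1))\log n$. Hence $x$ is bounded away from zero. The uniform convergence theorem for regularly varying functions gives $H(L)\ge(1-o(1))x^{-\gamma}h(\log n)$.

The maximum of $x^\gamma(\theta-x)$ is $\gamma^\gamma\theta^{\gamma+1}/(\gamma+1)^{\gamma+1}$, and the formula follows. In the Poisson case $H(L)\sim L\log L$, and Theorem 1 applies. $\square$

PROOF OF THEOREM 2. Suppose that (4.2) holds, so that $H(L)\ge cz_0^L/L$ for all $L\ge2$. With $y=\theta-x$,

$$\phi_x(L)\le\phi_{\theta-y/2}(L)\le Cz_0^Le^{-yL/2}.$$

For $L\ge2$, the ratio in (4.1) is therefore at least

$$c\Big(\frac{z_0^L}{yL}+\frac{ne^{yL/2}}{z_0^L}\Big)\ge2c\Big(\frac{ne^{yL/2}}{yL}\Big)^{1/2}\ge c\sqrt n.$$

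For $L=1$ it is at least $cn$. Hence $K_n^*\ge c\sqrt n$, and Theorem 1(i) applies.

Conversely, suppose that $\eta_L=Lz_0^{-L}H(L)\to0$ along a sequence of values of $L$. Along it put

$$K=\lceil\eta_L^{1/2}z_0^L\rceil,\qquad n=\lfloor c_1Kz_0^L\rfloor,\qquad x=\theta-1/L.$$

Then $K=o(\sqrt n)$, $L=O(\log n)$ and, eventually, $z_0^L\ge\sqrt n$. So $L>M_n$, and Lemma 4 applies. We have $nD_0(x)/\phi_x(L)\le Cc_1K/L$. For small $c_1$, (A.6) yields

$$\log Q_n(K)\ge K/(2L)-H(L)-\theta L-C.$$

This tends to infinity, because $K/L\ge\eta_L^{-1/2}H(L)$ and $H(L)\ge c(L-1)$. $\square$

PROOF OF THEOREM 3. Let $K\ge(c^*+\varepsilon)\log n$. Apply (3.2) with the minimizing $r$ and $L=\lfloor K/r\rfloor+2$. Since $\overline G_n(K)\le e^{-K\bar\theta_n}$,

$$\log Q_n(K)\ge(\theta-a/r-o(1))K-r\log n-C.$$

This tends to infinity, because $\theta-a/r=r/c^*$.

Now let $K\le(c^*-\varepsilon)\log n$. The ratio $G(K)/\overline G_n(K)$ tends to 1 in posterior probability and is at most $Ce^{\theta K}G(K)$. It suffices to split $e^{\theta K}G(K)$ into a bounded variable and a nonnegative variable whose mean tends to zero.

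Put $x_n=\theta-1/\log n$, and let $\mathcal E$ be the event

$$N(x_n)\ge nD_0(x_n)/2,\quad\Gamma\le\log^2n,\quad Z/\lambda\le4n/\lambda_0,\quad\Lambda\le C_1\log n.$$

For large $C_1$, Steps 1 and 2 of the proof of Lemma 3 give $\Pi_n(\mathcal E^c)=o(e^{-\theta K})$. On $\mathcal E\cap\{\Lambda=L\}$, write $ZD=N_1-N_2$ with $N_2(x)=\sum_{k\le L}\Gamma_k\phi_x(k)$. For $0\le x\le x_n$,

$$N_1(x)\ge N(x_n)-1\ge cn/\log n,\qquad N_2(x)\le Ce^{xL}\log^3n.$$

If $L\le(2\theta)^{-1}\log n$, then $D(x_n)>0$, and $e^{\theta K}G(K)\le C$ by Lemma 1(i). This is the bounded part.

For larger $L$ we still have $0<ZD(0)\le Cn$, and

$$W=ZD(0)\sum_{r\ge0}N_2^r/N_1^{r+1}.$$

Each summand is a power series in $z=e^x$ with nonnegative coefficients, convergent for $x\le x_n$. The sum of its coefficients beyond $K$ is at most $e^{-xK}$ times its value at $x$. Use $x=x_n$ if $rL<K$, and $x=0$ otherwise. This gives

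$$e^{\theta K}G(K)\le C\log n\sum_{r\ge0}\Big(\frac{C\log^4n}{n}\Big)^re^{\theta\min(K,rL)}\le n^{o(1)}\max_{0\le r\le r_0}n^{-r}e^{\theta\min(K,rL)},$$

where $r_0=\lceil2\theta c^*\rceil$, so that $r_0L\ge K$.

By (A.3), $\Pi_n(\Lambda=L)\le n^{o(1)}e^{-aL}$, uniformly over these $L$. For $r=0$ we have $e^{-aL}\le n^{-1/2}$. For $r\ge1$, the definition of $c^*$ gives $(\theta-a/r)^+\le r/c^*$. Hence

$$\theta\min(K,rL)-aL-r\log n\le(\theta-a/r)^+K-r\log n\le-(\varepsilon/c^*)\log n.$$

There are $O(\log n)$ values of $L$, so their total contribution to the mean tends to zero. $\square$

PROOF OF COROLLARY 2. By (A2), $H(L)\ge(\theta'L-C)^+$. The right side of (4.1) is monotone in $H$, so the calculation in Corollary 1 gives $K_n^*\ge(4\theta'\theta^{-2}-o(1))\log n$. If $G_0(K)\ge n^{-4}$, then $K\le4\theta^{-1}\log n$, and Theorem 1(i) applies.

For sharpness, take $\beta(k)=e^{-ak}$ with $\theta<a<2\theta$. The choice $r=2$ shows that $\theta c^*\le4\theta/(2\theta-a)$, which tends to 4 as $a\downarrow\theta$. Apply Theorem 3 and Lemma 1(iii). $\square$

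PROOF OF THEOREM 4. Write $\Phi=\Phi_n(K)$ and $I=\min\{\theta K,H^\dagger(\Phi)\}$. Splitting the range of $y$ at $\frac12\log n$ shows that $\Phi\ge\min(\frac12K\log n,c\sqrt n)$. By (2.2), $H^\dagger(u)\ge c\sqrt u$ for $u\ge1$. Hence $I/\log n\to\infty$.

*Step* 1 (Change of variables). With $q(x)=D_0(x)/\{D_0(0)\psi(x)\}$,

$$nD_0(x)/\phi_x(L)=q(x)\,m_n\psi(xL)/L.$$

Fix $0<\varepsilon<1/4$. There is $L_0$ such that, for $L\ge L_0$ and $0\le x\le(1-\varepsilon)\theta$,

$$\frac{\psi((1+\varepsilon)xL)}{1+\varepsilon}\le q(x)\psi(xL)\le(1+\varepsilon)\,\psi\Big(\frac{xL}{1+\varepsilon}\Big).\tag{A.7}$$

For small $x$, this holds because $q(x)\to1$ and $\psi$ decreases. For the remaining $x$, it holds because $c\le q\le C$ and $\psi((1+\varepsilon)y)/\psi(y)\to0$ as $y\to\infty$. In the same range, the left inequality implies

$$Kx+nD_0(x)/\phi_x(L)\ge\Phi/\{(1+\varepsilon)L\}.\tag{A.8}$$

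*Step* 2 (Upper bound). Let $x\le(1-\varepsilon)\theta$. For $L<L_0$, the left side of (A.8) is at least $cn$, whereas $I\le H^\dagger(m_n)=o(n)$. Therefore $Kx+J_n(x)\ge I/(1+\varepsilon)$.

Next take $M=\lceil C\log n\rceil\ge M_n$. By (2.4), and by (A.8) with $L=M$,

$$Kx+\Delta_n(x)\ge c\max(\sqrt n,\Phi/M).$$

The right side is of larger order than $I$. Indeed, if $\Phi\le n^{1/3}$, then $I\le\Phi=o(\sqrt n)$. Otherwise, for every fixed integer $j\ge1$, we have $I\le H(jM)+\Phi/(jM)$ and $H(jM)=n^{o(1)}$.

Lemma 3 now yields

$$e^{-(1-\varepsilon)Kx}\,\Pi_n(\Theta\le x)\le Ce^{-(1-\varepsilon)^2I}.$$

The same bound is trivial for $x>(1-\varepsilon)\theta$. By Lemma 1(i),

$$E_nG(K)\le\int_0^\infty Ke^{-Kx}\,\Pi_n(\Theta\le x)\,dx\le C\varepsilon^{-1}e^{-(1-\varepsilon)^2I}.$$

*Step* 3 (Lower bound). By (A.5) and Lemmas 1 and 2, $-\log E_nG(K)\le(1+o(1))\theta K$. So we may assume that $H^\dagger(\Phi)\le(1-2\varepsilon)\theta K$. Let $y$ and $L$ attain the minima defining $\Phi$ and $H^\dagger(\Phi)$. Then $L\to\infty$, since $H^\dagger(\Phi)=o(\Phi)$. Comparison with the point $2\log n$ gives $y\le2\log n+1$.

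Put $x=(1+\varepsilon)y/L$. As $Ky/L\le H^\dagger(\Phi)$, we have $x\le(1-\varepsilon)\theta$. Lemma 4 and (A.7) give

$$-\log E_nG(K)\le(1+\varepsilon)^2H^\dagger(\Phi)+O(\log n).$$

Letting $\varepsilon\to0$ proves the first assertion.

For the second, take $K=\lceil m_n\rceil$, so that $I=H^\dagger(m_n)$ for large $n$. Since $\Pi_n(\rho\ge1)\le E_nG(K)$, Step 2 gives the upper bound. Lemma 4 gives the lower bound, with $x=0$ and $L$ attaining $H^\dagger(m_n)$. $\square$

PROOF OF THEOREM 5. Define

$$L=\Big\lceil\log_\zeta\frac{4n\log_\zeta n}{K}\Big\rceil,\qquad w=\zeta^{-L},\qquad r=\Big\lfloor\frac K{L-1}\Big\rfloor+1.$$

For large $n$, $\frac12\log_\zeta n\le L\le2\log_\zeta n$. Consequently $r\to\infty$, $rL\sim K$ and $cr\le nw\le r/2$. By (A1), $b_0(L)=o(w^2)=o(1/n)$.

Let $b'$ be $b_0$ conditioned to avoid the value $L$. The law $b_w=(1-w)b'+w\delta_L$ belongs to the class defining $\mathcal R_n$, because $b_0(L)\le w$ and $w\zeta^L=1$.

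Draw from $b_w$ until $n$ values different from $L$ have appeared. These values form a sample $\mathbf S'$ from $b'$. The number $\nu$ of values equal to $L$ is negative binomial, and $\nu/(nw)\to1$ in probability. So, with probability tending to 1, $cr\le\nu\le r$ and $n+\nu\le2n$.

Stop the drawing at time $2n$ if it has not ended. Let $\ell$ be the likelihood ratio of the stopped string under $b_w$ against the prior predictive law. Stopping cannot increase Kullback–Leibler divergence, and $E(1/\ell)\le1$. Hence $E(\log\ell)^+\le\mathcal R_{2n}+1=o(K)$. When $n+\nu\le2n$, Bayes' formula gives

$$\ell=\frac{(b')^{\otimes n}(\mathbf S')\,(1-w)^nw^\nu}{p_n(\mathbf S')\,E[b(L)^\nu\mid\mathbf S']},$$

where the conditional expectation is the posterior mean given the sample $\mathbf S'$. The ratio $p_n(\mathbf S')/(b')^{\otimes n}(\mathbf S')$ has mean at most 1, and $nw=o(K)$. Therefore

$$\log E[b(L)^\nu\mid\mathbf S']\ge\nu\log w-o_P(K).$$

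With probability tending to 1 we have $1\le r/\nu\le C$, so Jensen's inequality gives

$$\log E[b(L)^r\mid\mathbf S']\ge r\log w-o_P(K)=-(1+o_P(1))K\log\zeta.$$

The left side depends only on $\mathbf S'$. Its law is within $nb_0(L)\to0$ of the true sampling law in total variation, so the same bound holds for the true sample. By (3.1), $E_nG(K)\ge\bar\lambda^rE_n[b(L)^r]$. Since $r=o(K)$ and $G_0(K)\le z_0^{-K}$, the first assertion follows.

For the second, note that $\mathcal R_n$ is nondecreasing. If $\liminf\mathcal R_n/\sqrt n=0$, then along a subsequence we can choose $K$ with $\mathcal R_{2n}+\log n\ll K\ll\sqrt n$. The first assertion then contradicts the assumed convergence. $\square$
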